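# The Cost of Discarding Phase in Multiscale Volatility Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiscale estimator of integrated volatility uses noisy observations only through the periodogram of their increments. This paper determines how well any function of the periodogram can perform. We take deterministic volatility, no drift and Gaussian white noise, and we reflect the sample to remove end effects. We find the exact asymptotic minimax risk when the integrated volatility and the quarticity are bounded and the volatility is bounded near the endpoints. A damped cosine window attains it. We then show that no periodogram estimator which is efficient at constant volatility has a smaller worst-case risk than the multiscale Whittle estimator on a class of volatilities with a few short bursts. On that class an estimator which keeps the phases attains the parametric bound. Finally, when only $\int\sigma^r$ is bounded, $2<r\le4$, the minimax mean square error of periodogram estimators has exact order $N^{-4(r-2)/(5r-4)}$.

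## I. Introduction

A diffusion and its observation error dominate different frequency bands, so it is natural to separate them using the energy at each frequency. A stationary Gaussian model loses little by this reduction. When the volatility changes with time, however, the Fourier phases record when the large movements occurred. We ask how much accuracy is lost with them.

Consider the observations
$$
Y_j=X_{j/N}+\varepsilon_j,\quad j=0,\dots,N,\qquad dX_t=\sigma_t\,dB_t .\tag{1}
$$
The $\varepsilon_j$ are independent $\mathcal N(0,\eta^2)$ variables, independent of $X$, and $\eta>0$ is fixed. The profile $v=\sigma^2$ is deterministic. The target is $\tau_v=\int_0^1v$, and $Q_v=\int_0^1v^2$ is the quarticity.

Sykulski, Olhede and Pavliotis [1] estimate $\tau_v$ by shrinking each periodogram ordinate with a *multiscale ratio* fitted by Whittle likelihood. They interpret this as smoothing the sample autocovariances with a window chosen by the data. One might hope to improve the method through a better window, a better likelihood, or a nonlinear combination of the ordinates.

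For constant volatility $v\equiv\tau$, the optimal variance is asymptotic to $8\eta\tau^{3/2}N^{-1/2}$ [2], [3]. For sufficiently smooth positive profiles, Reiß [4] showed that the optimal constant is $8\eta\int\sigma^3$. Methods that are local in time attain it [4], [5], [6]. By contrast, the variances of realized kernels [7] and of the quasi-maximum likelihood estimator [8], [9] involve the quarticity. Reiß attributes the appearance of quarticity to globally tuned quadratic forms, and Clinet and Potiron [6] quantify the loss for these two methods. Those are calculations for particular estimators. They leave open whether some other function of the periodogram avoids the loss.

We show that none does, in the minimax sense. For integrated volatility near $\tau$ and quarticity at most $Q>\tau^2$, three constants appear:
$$
V_0=8\eta\tau^{3/2},\qquad V_*=4\eta\sqrt{2Q(\tau+\sqrt Q)},\qquad V_W=\frac{\eta(5Q+3\tau^2)}{\sqrt\tau}.\tag{2}
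$$
On one class of profiles with short bursts, these are the exact asymptotic minimax risks of, respectively:

- all estimators;
- periodogram estimators;
- periodogram estimators that are efficient at constant volatility.

The expression $V_W$ is Xiu's variance formula [9], and $V_*$ comes from an elementary optimization over windows. The main contribution is that both are lower bounds for nonlinear procedures.

The mechanism is as follows. In the periodogram, a short burst at an unknown time cannot be distinguished from a random stationary perturbation of the spectrum. Many such bursts act like an additional white noise across frequencies, whose intensity is their quarticity. The proof combines the second moment method for mixtures [10] with Le Cam's limits of experiments [11].

Section II gives the two bounds for periodogram estimators and the optimal window. Section III treats unrestricted estimators and unbounded quarticity. Section IV concludes, and the proofs are in the appendices.

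## II. Estimation from the Periodogram

### A. Fourier Domain Properties

Write $\Delta Y_j=Y_j-Y_{j-1}$. The ordinary Fourier transform of the differenced noise contains the end term $(\varepsilon_N-\varepsilon_0)/\sqrt N$, which has the same order as the signal. The diagonal noise covariance used in [1] omits this term. The covariance becomes exactly diagonal if the sample is first reflected, to give the periodic sequence $Y_0,\dots,Y_N,Y_N,\dots,Y_0$.

The periodogram of the increments of this sequence is $I_k/N$, $k=1,\dots,N$, where
$$
I_k=S_k^2,\qquad S=\sqrt N\,U\Delta Y,\qquad U_{kj}=\sqrt{\tfrac2{N+1}}\,\sin\tfrac{\pi jk}{N+1}.
$$
The matrix $U$ is the usual sine transform, and is symmetric and orthogonal. Let $v_j$ be the average of $v$ over $((j-1)/N,j/N]$. Then $S$ is centred Gaussian with covariance
$$
\Omega=\Gamma+\eta^2\operatorname{diag}(\lambda_k),\qquad \Gamma=U\operatorname{diag}(v_j)U,\qquad \lambda_k=4N\sin^2\tfrac{\pi k}{2N+2}.\tag{3}
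$$

**Definition 1 (Periodogram Estimator).** A periodogram estimator is any measurable function of $(I_1,\dots,I_N)$. It may depend on $N$, on $\eta$ and on the constants that define the class of profiles.

Fix $\tau>0$ and a compact rectangle $\Theta\subset(0,\infty)^2$ with $(\tau,\eta^2)$ in its interior. Let $(\hat\tau^{(w)},\hat y)$ maximize over $\Theta$ the Whittle likelihood
$$
-\sum_k\Big\{\log(\theta+y\lambda_k)+\frac{I_k}{\theta+y\lambda_k}\Big\}.\tag{4}
$$
The fitted multiscale ratio is $\hat L_k=\hat\tau^{(w)}/(\hat\tau^{(w)}+\hat y\lambda_k)$. At an interior maximum, differentiating along the ray through the maximizer gives $N^{-1}\sum_k\hat L_kI_k=\hat\tau^{(w)}$. The reflected versions of the multiscale and Whittle estimators of [1] then coincide. By (3), they also equal the quasi-maximum likelihood estimator of [8], [9].

### B. Modelling the Volatility

Fix $Q>\tau^2$, $M>\tau$ and $0<\delta\le1/4$. Let $\mathcal C$ be the set of profiles with $\tau_v\le\tau$ that satisfy
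$$
Q_v\le Q,\qquad v\le M\ \text{ on }[0,\delta]\cup[1-\delta,1].\tag{5}
$$
The constants $M$ and $\delta$ do not enter any of the limits below.

Let $\mathcal B_N$ consist of the profiles in $\mathcal C$ that have $\tau_v\ge\tau-N^{-1/5}$ and are constant outside at most $\log N$ intervals, each of length at most $N^{-1/2}\log N$. For a class $\mathcal V$ put
$$
R_N(\hat\tau,\mathcal V)=\sqrt N\,\sup_{v\in\mathcal V}\mathrm E_v(\hat\tau-\tau_v)^2,\qquad s_k=\tau+\eta^2\lambda_k .
$$

### C. The Minimax Risk

**Theorem 1 (The Best Periodogram Estimator).** In model (1), with infima over all periodogram estimators,
$$
\lim_{N\to\infty}\inf_{\hat\tau}R_N(\hat\tau,\mathcal C)=\lim_{N\to\infty}\inf_{\hat\tau}R_N(\hat\tau,\mathcal B_N)=V_* .
$$
Both limits are attained by
$$
\hat\tau^*=\sum_ka_k(I_k-\eta^2\lambda_k),\qquad a_k\propto\frac1{s_k^2+Q-\tau^2},\qquad\sum_ka_k=1.\tag{6}
$$

*Proof.* See Appendix A for the upper bound, and Appendices B and C for the lower bound. ∎

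The estimator (6) is tuned to $Q$ and is inefficient when the volatility is constant. It is tempting to estimate $Q$ from the periodogram and so obtain both kinds of optimality. The next theorem shows that this cannot succeed.

**Definition 2 (Efficiency at Constant Volatility).** A sequence $\hat\tau_N$ is efficient at constant volatility if, for every $h\in\mathbb R$ and $\Psi>0$, under $v\equiv\tau+hN^{-1/4}$,
$$
\limsup_N\mathrm E_v\min\{\sqrt N(\hat\tau_N-\tau_v)^2,\Psi\}\le V_0 .
$$
In particular, this holds if $N^{1/4}(\hat\tau_N-\tau_v)$ converges in law to $\mathcal N(0,V_0)$ for every $h$.

**Theorem 2 (Optimality of the Multiscale Estimator).** In model (1), every sequence of periodogram estimators that is efficient at constant volatility satisfies
$$
\liminf_N R_N(\hat\tau_N,\mathcal B_N)\ge V_W .
$$
The estimator $\hat\tau^{(w)}$ is efficient at constant volatility, and $R_N(\hat\tau^{(w)},\mathcal B_N)\to V_W$.

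*Proof.* See Appendices A, B and C. ∎

### D. Time Domain Form of the Optimal Estimator

The weights in (6) apply the window $\sum_ka_k\cos(\pi ku/(N+1))$ at lag $u$. A residue calculation shows that, as $u/\sqrt N\to t\ge0$, this window tends to
$$
e^{-\alpha t}\Big(\cos\beta t+\frac\alpha\beta\sin\beta t\Big),\qquad \alpha^2=\frac{\sqrt Q+\tau}{2\eta^2},\quad\beta^2=\frac{\sqrt Q-\tau}{2\eta^2}.
$$
As $Q\downarrow\tau^2$ it becomes $(1+\alpha t)e^{-\alpha t}$, the kernel known from [7], [9]. The Laplace window of [1] is the transform of the multiscale ratio itself. Once the fitting of that ratio is taken into account, the first order weights are proportional to $s_k^{-2}$ (Appendix A), and these again give $(1+\alpha t)e^{-\alpha t}$.

## III. The Size of the Loss

### A. Comparison with Estimators that Use the Phases

**Theorem 3 (Unrestricted Estimators).** In model (1), with the infimum over all measurable functions of $Y_0,\dots,Y_N$,
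$$
\lim_{N\to\infty}\inf_{\hat\tau}R_N(\hat\tau,\mathcal B_N)=V_0 .
$$

*Proof.* See Appendix D. ∎

The bursts therefore cost nothing when the phases are kept. With $\rho=Q/\tau^2$, the two losses are
$$
\frac{V_*}{V_0}=\sqrt{\frac{\rho(1+\sqrt\rho)}2},\qquad\frac{V_W}{V_0}=\frac{5\rho+3}8 .
$$
Both are unbounded in $\rho$, and $V_0<V_*<V_W$ for every $\rho>1$.

| $\sqrt Q/\tau$ | $V_*/V_0$ | $V_W/V_0$ |
|---|---|---|
| 1.3 | 1.39 | 1.43 |
| 1.6 | 1.82 | 1.98 |
| 3 | 4.24 | 6.00 |

The first two rows use the ratios quoted in [6] for typical and for strongly heteroskedastic trading days. At these ratios, no processing of the periodogram can lower the worst-case risk of the multiscale estimator by more than about 3% and 8%. Using the phases lowers it by about 30% and 49%.

### B. Unbounded Quarticity

Without a bound on the quarticity, the rate itself deteriorates.

**Theorem 4 (Rates under Weaker Integrability).** In model (1), let $2<r\le4$. With the infimum over all periodogram estimators,
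$$
\inf_{\hat\tau}\ \sup_{\int_0^1|\sigma|^r\le1}\mathrm E_v(\hat\tau-\tau_v)^2\asymp N^{-4(r-2)/(5r-4)} .
$$

*Proof.* See Appendix D. ∎

In particular, a bound on $\int|\sigma|^3$, the functional in the efficiency bound of [4], gives periodogram estimators only the order $N^{-4/11}$.

## IV. Conclusions

In model (1), the dependence of the worst-case risk on quarticity comes from reducing the data to a periodogram, and no later nonlinear step removes it. Among periodogram estimators that are efficient at constant volatility, the multiscale estimator already has the smallest possible risk on $\mathcal B_N$.

The lower bounds carry over to any larger model containing (1) with these profiles. The upper bounds are proved only under the stated assumptions. Two questions remain.

- Our least favourable profiles change with $N$. What is the efficiency bound for periodogram estimators at one fixed nonconstant profile?
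- What replaces $V_*$ when the volatility may react to past returns?

## Appendix A. Upper Bounds in Theorems 1 and 2

Throughout, $C$ denotes a constant independent of $N$. We use the standard fact that all $L^s$ norms, $2\le s<\infty$, of a Gaussian polynomial of degree two are comparable.

Put $x_k=\pi k\sqrt N/(N+1)$. Then $\lambda_k=4N\sin^2(x_k/(2\sqrt N))\ge4x_k^2/\pi^2$. For continuous $f$ with $|f(\lambda)|\le C/(1+\lambda)$, dominated convergence gives
$$
N^{-1/2}\sum_kf(\lambda_k)\to\frac1\pi\int_0^\infty f(x^2)\,dx.\tag{7}
$$
Let $w(x)=1/\{2\pi(\tau+\eta^2x^2)^2\}$. Direct integration over $(0,\infty)$ gives
$$
\int w=\frac1{V_0},\qquad\int\frac{w}{1+2\pi(Q-\tau^2)w}=\frac1{V_*},\qquad 2\pi V_0^2\int w^2=\frac{5\eta}{\sqrt\tau}.\tag{8}
$$
Write $e_k=I_k-\tau_v-\eta^2\lambda_k$ and $\|c\|_{\rm BV}=|c_N|+\sum_{k<N}|c_{k+1}-c_k|$.

**Lemma 1.** Under (5), for any real weights $c_k$,
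$$
\Big|\mathrm E\sum c_ke_k\Big|\le C\|c\|_{\rm BV}\log N,\qquad \operatorname{var}\sum c_ke_k\le C\sum c_k^2(1+\lambda_k)^2,
$$
and
$$
\operatorname{var}\sum c_ke_k\le2\sum c_k^2(Q+2\tau_v\eta^2\lambda_k+\eta^4\lambda_k^2)+C(\|c^2\|_{\rm BV}+\|c^2\lambda\|_{\rm BV})\log N .
$$

*Proof.* For $i=1,2$,
$$
(\Gamma^i)_{kk}=\frac1{N+1}\sum_jv_j^i\Big(1-\cos\frac{2\pi jk}{N+1}\Big).
$$
Summation by parts gives $|\sum_kc_k\cos\frac{2\pi jk}{N+1}|\le\|c\|_{\rm BV}/\sin\frac{\pi j}{N+1}$. By (5), $(N+1)^{-1}\sum_jv_j^i/\sin\frac{\pi j}{N+1}\le C\log N$. With $m_i=(N+1)^{-1}\sum_jv_j^i$, it follows that
$$
\Big|\sum_kc_k\{(\Gamma^i)_{kk}-m_i\}\Big|\le C\|c\|_{\rm BV}\log N.\tag{9}
$$
Here $m_1=N\tau_v/(N+1)$ and $m_2\le Q$. Since $\mathrm Ee_k=\Gamma_{kk}-\tau_v$, the bound on the mean follows. Next,
$$
\operatorname{var}\sum c_kI_k=2\sum_{k,l}c_kc_l\Omega_{kl}^2\le2\sum_kc_k^2\{(\Gamma^2)_{kk}+2\eta^2\lambda_k\Gamma_{kk}+\eta^4\lambda_k^2\}.
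$$
The first variance bound follows from $(\Gamma^i)_{kk}\le2m_i$. The second follows from (9), applied to $c^2$ and $c^2\lambda$. ∎

All weights below are rational functions of $\lambda_k$ of bounded degree, so $\|c\|_{\rm BV}\le C\max|c_k|$.

**The estimator (6).** Here $a_k=O(N^{-1/2}(1+\lambda_k)^{-2})$. Lemma 1 gives, uniformly on $\mathcal C$,
$$
\mathrm E(\hat\tau^*-\tau_v)^2\le2\Big(\sum_k\frac1{s_k^2+Q-\tau^2}\Big)^{-1}+O(N^{-1}\log^2N).
$$
By (7) and (8), the right side is $(V_*+o(1))N^{-1/2}$.

**The Whittle estimator.** Take any sequence of profiles satisfying (5) with $\tau_v\to\tau$. The ratio $\hat z=\hat\tau^{(w)}/\hat y$ lies in a fixed compact interval of $(0,\infty)$ containing $z_0=\tau/\eta^2$. On this interval we use the inequality $\sup|F|\le|F(z_0)|+\int|F'|$.

The first order condition for $y$ in (4), including its boundary cases, says that $\hat y$ is the projection onto its permitted interval of
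$$
\eta^2+\frac{\sum_k\lambda_k(\hat z+\lambda_k)^{-2}(e_k+\tau_v-\hat\tau^{(w)})}{\sum_k\lambda_k^2(\hat z+\lambda_k)^{-2}} .
$$
The denominator is of order $N$. Apply Lemma 1 to the weights $\lambda_k(z+\lambda_k)^{-2}$ and their derivatives in $z$. These weights sum to $O(\sqrt N)$, so the numerator has $L^4$ norm $O(\sqrt N)$. Hence $\|\hat y-\eta^2\|_4=O(N^{-1/2})$.

Let $a_k(z)\propto(z+\lambda_k)^{-2}$ sum to one, and put $F(z)=\sum a_k(z)e_k$. In the same way, $\hat\tau^{(w)}$ is the projection onto its interval of
$$
\tau_v+F(\hat z)-(\hat y-\eta^2)\sum_ka_k(\hat z)\lambda_k .
$$
The last sum is bounded. Both $a_k$ and $a_k'$ are $O(N^{-1/2}(1+\lambda_k)^{-2})$, so Lemma 1 gives $\|F(z)\|_4+\|F'(z)\|_4\le CN^{-1/4}$. Thus $\|\hat\tau^{(w)}-\tau_v\|_4=O(N^{-1/4})$ and $\|\hat z-z_0\|_2\to0$. By Cauchy–Schwarz,
$$
\mathrm E|F(\hat z)-F(z_0)|^2\le\mathrm E\Big\{|\hat z-z_0|\int F'^2\Big\}=o(N^{-1/2}).
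$$
Lemma 1, (7) and (8) now give
$$
\limsup_N\sqrt N\,\mathrm E(\hat\tau^{(w)}-\tau_v)^2\le\lim_N2\sqrt N\sum_ka_k(z_0)^2(s_k^2+Q-\tau^2)=V_0+\frac{5\eta(Q-\tau^2)}{\sqrt\tau}=V_W .
$$
For constant profiles the $e_k$ are independent and centred, so $\sqrt N\,\mathrm EF(z_0)^2\to V_0$. This proves efficiency at constant volatility.

## Appendix B. The Limit Experiment for Bursts

Fix $q\in(0,Q-\tau^2)$, an integer $J\ge1$ and $\Lambda>0$. Put
$$
\gamma=\sqrt{q/(J\Lambda)},\qquad m=J\gamma\Lambda,\qquad n=\lfloor\Lambda\sqrt N\rfloor .
$$
Choose disjoint closed intervals $A_1,\dots,A_J\subset(1/4,3/4)$ of positive length. Let $p_1,\dots,p_J$ be independent, with $p_l$ uniform on the integers in $NA_l$. For $h\in\mathbb R$ consider
$$
v=\tau+hN^{-1/4}+\gamma N^{1/4}\sum_{l=1}^J\mathbf 1_{(p_l/N,\,(p_l+n)/N]}.\tag{10}
$$
For large $N$ the bursts are disjoint, so $\tau_v$ and $Q_v$ do not depend on their positions. Moreover $N^{1/4}(\tau_v-\tau)\to h+m$ and $Q_v\to\tau^2+q$. If $h<-m$, then $v\in\mathcal B_N$ for large $N$.

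Let $P_0$ be the law of the periodogram under $v\equiv\tau$. Relative to $P_0$, let $L_N^{0,h}$ be its density under $v\equiv\tau+hN^{-1/4}$. Let $L_N^{1,h}$ be its density under (10), averaged over the positions.

Let $\mathcal H=L^2((0,\infty),w\,dx)$, and let $W$ be an isonormal Gaussian process on $\mathcal H$. The likelihood ratio for observing $g\in\mathcal H$ in this white noise is $\mathcal L(g)=\exp\{W(g)-\|g\|^2/2\}$. It satisfies
$$
\mathrm E|\mathcal L(g)-\mathcal L(g')|\le\|g-g'\|.\tag{11}
$$
With independent Brownian motions $B_l$, independent of $W$, define
$$
G(x)=\gamma\sum_{l=1}^J\Big|\int_0^\Lambda e^{\mathrm ixt}\,dB_l(t)\Big|^2,\qquad\text{so that }\mathrm EG(x)=m .
$$

**Lemma 2.** Under $P_0$, the finite-dimensional laws of $(L_N^{0,h},L_N^{1,h})_{h\in\mathbb R}$ converge to those of $(\mathcal L(h),\mathrm E_B\mathcal L(h+G))_{h\in\mathbb R}$.

*Proof.* For vectors in $\mathbb R^N$ put $\langle b,b'\rangle_N=N^{-1/2}\sum_kb_kb_k'/(2s_k^2)$. We identify a function with its values at the $x_k$. As in (7), $\langle f,f'\rangle_N\to\langle f,f'\rangle$ for bounded continuous $f,f'$.

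*Step 1: inner products of likelihood ratios.* Let $L(g,\mu)$ be the density of $(S_k^2)$ relative to $P_0$ when the $S_k$ are independent $\mathcal N(\mu_k,s_k+N^{-1/4}g_k)$. Call $(g,\mu)$ *moderate* if $|g_k|+N^{1/4}\mu_k^2\le\log^3N$ for all $k$.

Consider the likelihood ratios of the squares of $\mathcal N(\alpha,1+u)$ and $\mathcal N(\alpha',1+u')$ variables, relative to $\chi^2_1$. A Gaussian integral, averaged over the sign of $\alpha$, shows that their product has expectation
$$
(1-uu')^{-1/2}\exp\Big\{\frac{\alpha^2u'+\alpha'^2u}{2(1-uu')}\Big\}\cosh\frac{\alpha\alpha'}{1-uu'} .
$$
If $|u|,|u'|,\alpha^2,\alpha'^2\le\epsilon\le1/2$, the logarithm of this expression is $\frac12(u+\alpha^2)(u'+\alpha'^2)+O(\epsilon^4)$. Take $u=N^{-1/4}g_k/s_k$ and $\alpha=\mu_k/\sqrt{s_k}$, and use $\sum s_k^{-4}=O(\sqrt N)$. Uniformly over moderate pairs, we obtain
$$
\mathrm E_0\,L(g,\mu)L(g',\mu')=\exp\{\langle g+N^{1/4}\mu^2,\ g'+N^{1/4}\mu'^2\rangle_N+o(1)\}.\tag{12}
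$$

*Step 2: averaging over the positions.* Represent the contribution of burst $l$ to $\Delta Y_{p_l+j}$ as $\gamma^{1/2}N^{-1/8}\Delta B_{lj}$, where $\Delta B_{lj}=B_l(j/\sqrt N)-B_l((j-1)/\sqrt N)$. Given $B$ and $p$, the periodogram has density $L(h,\mu)$, with
$$
N^{1/8}\mu_k=\sqrt2\,\operatorname{Im}\sum_le^{\mathrm i\pi kp_l/(N+1)}z_{lk},\qquad z_{lk}=\sqrt{\tfrac{\gamma N}{N+1}}\sum_{j=1}^ne^{\mathrm ix_kj/\sqrt N}\Delta B_{lj}.
$$
Put $G_{N,k}=\sum_l|z_{lk}|^2$. Since $2(\operatorname{Im}z)^2=|z|^2-\operatorname{Re}z^2$, we have $N^{1/4}\mu_k^2=G_{N,k}+r_k$, where
$$
r_k=\sum_{l\ne l'}e^{\mathrm i\pi k(p_l-p_{l'})/(N+1)}z_{lk}\bar z_{l'k}-\operatorname{Re}\sum_{l,l'}e^{\mathrm i\pi k(p_l+p_{l'})/(N+1)}z_{lk}z_{l'k}.
$$
Both $N^{1/4}\mu_k^2$ and $|r_k|$ are at most $2JG_{N,k}$.

The $z_{lk}$ are Gaussian with bounded variances. The event
$$
\mathcal G=\{\max_kG_{N,k}\le\log^2N,\ \|G_N\|_N\le D\}
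$$
therefore has probability at least $1-C/D^2-o(1)$. Fix $D$, and fix Brownian paths in $\mathcal G$.

Each integer $P=p_l\pm p_{l'}$ occurring in $r_k$ has point masses $O(1/N)$ modulo $2N+2$. Parseval's identity on $\mathbb Z_{2N+2}$ gives
$$
\mathrm E_p\Big|\sum_kc_ke^{\mathrm i\pi kP/(N+1)}\Big|^2\le C\sum_k|c_k|^2 .
$$
Hence, for any $f$ that does not depend on $p$ and has $|f_k|\le\log^3N$,
$$
\mathrm E_p\langle f,r\rangle_N^2\le CN^{-1}\log^{10}N\sum_ks_k^{-4}\to0.\tag{13}
$$
Let $g=h+G_N$, and form $r'$ from an independent copy $p'$ of the positions. By (12),
$$
\mathrm E_0\{\mathrm E_pL(h,\mu)-L(g,0)\}^2=\mathrm E_{p,p'}e^{\langle g+r,g+r'\rangle_N}-2\mathrm E_pe^{\langle g+r,g\rangle_N}+e^{\|g\|_N^2}+o(1).
$$
The exponents are bounded on $\mathcal G$. By (13), with $f=g$ and $f=r'$, the right side tends to zero uniformly on $\mathcal G$. Off $\mathcal G$, two probability densities differ by at most 2 in $L^1$. Letting $D\to\infty$ gives
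$$
\mathrm E_0\,|L_N^{1,h}-\mathrm E_BL(h+G_N,0)|\to0.\tag{14}
$$

*Step 3: passage to the limit.* For bounded continuous $g$, Taylor expansion gives
$$
\log L(g,0)=N^{-1/4}\sum_k\frac{g(x_k)}{2s_k}\Big(\frac{I_k}{s_k}-1\Big)-\frac12\|g\|_N^2+o_{P_0}(1).
$$
By the Lindeberg theorem, $L(g,0)$ converges in law to $\mathcal L(g)$, jointly for finitely many such $g$.

Given $\epsilon>0$, choose a function $G'$ of the Brownian paths with $\mathrm E\|G-G'\|^2\le\epsilon^2$ that takes finitely many values, each a bounded continuous function. The sums $z_{lk}$ approximate the Wiener integrals that define $G$. Thus $\mathrm E(G_{N,k}-G(x_k))^2$ is bounded, and tends to zero uniformly over bounded $x_k$. Also $x\mapsto\mathrm E(G(x)-G'(x))^2$ is bounded and continuous. It follows that $\limsup_N\mathrm E\|G_N-G'\|_N^2\le\epsilon^2$.

For moderate $(g,0)$ and $(g',0)$, Pinsker's inequality gives $\mathrm E_0|L(g,0)-L(g',0)|\le C\|g-g'\|_N$. Together with (14), this shows
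$$
\limsup_N\mathrm E_0|L_N^{1,h}-\mathrm E_BL(h+G',0)|\le C\epsilon .
$$
The finite mixtures $\mathrm E_BL(h+G',0)$ converge in law to $\mathrm E_B\mathcal L(h+G')$, jointly with the $L_N^{0,h}$. By (11), these limits are within $\epsilon$ of $\mathrm E_B\mathcal L(h+G)$ in $L^1$. Letting $\epsilon\to0$ proves the lemma. ∎

## Appendix C. Lower Bounds in Theorems 1 and 2

**Transfer to the limit.** Let $\hat\tau_N$ be periodogram estimators with $R=\liminf_NR_N(\hat\tau_N,\mathcal B_N)<\infty$. Regard $T_N=N^{1/4}(\hat\tau_N-\tau)$ as taking values in $[-\infty,\infty]$. Choose a subsequence that attains $R$, and along which $T_N$ converges in law under $P_0$ jointly with the likelihood ratios of Lemma 2 for all rational $h$.

Draw the limit $T$ from its conditional law given the limiting ratios. This realizes $T$ as a randomized function of $W$. Write $\mathrm E_{0,h}$ and $\mathrm E_{1,h}$ for expectations when $h$ and $h+G$, respectively, are observed in white noise.

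The ratios are nonnegative, and both they and their limits have mean one. They are therefore uniformly integrable, so expectations of bounded continuous functions of $T_N$ converge under each of these alternatives. With $\psi(u)=\min(u^2,\Psi)$, we obtain
$$
\mathrm E_{1,h}\,\psi(T-h-m)\le R\qquad(h<-m,\ \Psi>0).\tag{15}
$$
This holds first for rational $h$, and then for all $h<-m$ by (11).

**The covariance of the bursts.** Let $F_\Lambda(x)=|\int_0^\Lambda e^{\mathrm ixt}dt|^2/(2\pi\Lambda)$ be the Fejér kernel, which has integral one. The Gaussian fourth moment formula gives
$$
\operatorname{cov}(G(x),G(y))=2\pi q\{F_\Lambda(x-y)+F_\Lambda(x+y)\}.
$$
The covariance operator of $G$ on $\mathcal H$ is thus $K_\Lambda f=2\pi q\,F_\Lambda*(fw)$, where $fw$ is extended evenly. It does not depend on $J$.

Since $w$ is bounded and $fw\in L^2(dx)$, the operators $K_\Lambda$ converge strongly, as $\Lambda\to\infty$, to the operator $K$ of multiplication by $2\pi qw$. The inverses $(\mathrm{Id}+K_\Lambda)^{-1}$ have norm at most one, and
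$$
(\mathrm{Id}+K_\Lambda)^{-1}-(\mathrm{Id}+K)^{-1}=(\mathrm{Id}+K_\Lambda)^{-1}(K-K_\Lambda)(\mathrm{Id}+K)^{-1}.
$$
They therefore converge strongly as well. Hence
$$
\langle1,K_\Lambda1\rangle\to2\pi q\int w^2,\qquad \mathcal I_\Lambda:=\langle1,(\mathrm{Id}+K_\Lambda)^{-1}1\rangle\to\int\frac w{1+2\pi qw}.\tag{16}
$$

**Proof of the lower bound in Theorem 1.** Put $t=h+m$. In (15) we observe $t+(G-m)$ in white noise, with $t<0$. The element $G-m$ is $J^{-1/2}$ times a sum of $J$ independent, centred, square integrable elements of $\mathcal H$, whose common law does not depend on $J$. By the central limit theorem in Hilbert space, it converges in law as $J\to\infty$ to a centred Gaussian element $G_\infty$ with covariance $K_\Lambda$.

By a Skorokhod coupling and (11), replacing $G-m$ with $G_\infty$ changes the law of the observation by at most $\epsilon_J\to0$ in total variation, uniformly in $t$. In the resulting Gaussian model, $T$ therefore has $\psi$-risk at most $R+\Psi\epsilon_J$ for every $t<0$.

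That model has a sufficient statistic with law $\mathcal N(t,1/\mathcal I_\Lambda)$. Its minimax $\psi$-risk over a half-line is $\mathrm E\psi(\mathcal I_\Lambda^{-1/2}Z)$, with $Z$ standard normal. This follows from uniform priors on long intervals and Anderson's lemma [11, Ch. 8].

Letting $J\to\infty$ and then $\Psi\to\infty$ gives $R\ge1/\mathcal I_\Lambda$. Finally let $\Lambda\to\infty$ and $q\uparrow Q-\tau^2$. By (16) and (8), $R\ge V_*$. ∎

**Proof of the lower bound in Theorem 2.** One burst suffices, so take $J=1$. Efficiency at constant volatility transfers to the limit in the same way as (15). After letting $\Psi\to\infty$, it gives $\mathrm E_{0,h}(T-h)^2\le V_0$ for all real $h$.

In the model without bursts, $T_0=V_0W(1)$ is sufficient and has law $\mathcal N(h,V_0)$. The estimator $(T+T_0)/2$ has risk at most $V_0-\frac14\mathrm E_{0,h}(T-T_0)^2$. A single normal observation with known variance is admissible for its mean under squared error [12, Sec. 5.2]. By the Rao–Blackwell theorem, it follows that $T=T_0$ almost surely. Absolute continuity makes this true in the model with a burst as well.

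In that model, $T_0-h-m$ is the sum of $V_0\langle G-m,1\rangle$ and an independent $\mathcal N(0,V_0)$ variable. Letting $\Psi\to\infty$ in (15) gives
$$
R\ge V_0+V_0^2\langle1,K_\Lambda1\rangle .
$$
Let $\Lambda\to\infty$ and $q\uparrow Q-\tau^2$. By (16) and (8), $R\ge V_W$. ∎

## Appendix D. Proofs of Theorems 3 and 4

Consider a block of $n$ consecutive increments with integrated volatility $\tau_b$, and put $\ell=(n+1)/N$. Define its ordinates $I_k$ using $\sqrt N$ times the sine transform of size $n$, so that now $\lambda_k=4N\sin^2(\pi k/(2n+2))$. For an integer $1\le K\le n/2$, put
$$
d=\ell/K,\qquad\tilde\tau_b=d\sum_{k\le K}(I_k-\eta^2\lambda_k).
$$

**Lemma 3.** For $1<p\le2$,
$$
\mathrm E(\tilde\tau_b-\tau_b)^2\le C\big(\|v\|_p^2\,d^{2-2/p}+\ell N^{-2}d^{-3}\big).
$$

*Proof.* Number the cells within the block, and let $c_i=N^{-1}\sum_{j\le n}v_j\cos(\pi ij/(n+1))$. Then $c_0=\tau_b$, and the signal covariance is $(c_{k-l}-c_{k+l})/\ell$. The bias is $-K^{-1}\sum_{k\le K}c_{2k}$, and the variance is $2d^2\sum_{k,l\le K}\Omega_{kl}^2$. Since $\lambda_K\le\pi^2/(Nd^2)$, the mean square error is at most
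$$
CK^{-1}\sum_{i=0}^{2K}c_i^2+C\ell N^{-2}d^{-3}.
$$
With $p'=p/(p-1)$, the discrete Hausdorff–Young inequality gives $(\sum_{i=0}^n|c_i|^{p'})^{1/p'}\le(2\ell)^{1/p'}\|v\|_p$. Hölder's inequality completes the proof. ∎

**Proof of Theorem 3.** For constant profiles the periodogram is sufficient. The transfer argument of Appendix C, applied to $L_N^{0,h}$ with $h<0$, leads to the model $\mathcal N(h,V_0)$ on a half-line. This gives the lower bound $V_0$.

For the upper bound, split the observations into disjoint consecutive groups of between $N^{3/5}$ and $3N^{3/5}$ points. The increments within a group form a block. The cells between groups have total length $O(N^{-3/5})$, so by Cauchy–Schwarz they carry integrated volatility $O(N^{-3/10})$.

On each block take $K=\lfloor N^{1/5}\rfloor$. Lemma 3 with $p=2$ gives $\|\tilde\tau_b-\tau_b\|_2=O(N^{-3/10})$. Also form
$$
\hat\tau_b=\frac nN\sum_{k\le n}a_k(I_k-\eta^2\lambda_k),\qquad a_k\propto(\tau+\eta^2\lambda_k)^{-2},\quad\sum a_k=1 .
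$$
In the spirit of Lepski's method [13], project $\hat\tau_b$ onto the interval with centre $\tilde\tau_b$ and radius $N^{-0.28}$. The estimator is the sum of these projections.

For $v\in\mathcal B_N$, at most $2\log N$ blocks meet the exceptional intervals. Their combined error has $L^2$ norm $O(N^{-0.28}\log N)=o(N^{-1/4})$.

On the other blocks, $v$ equals a constant that is at most $\tau+o(1)$. There the $\hat\tau_b$ are independent and unbiased. Since $n/\sqrt N\to\infty$, the argument for (7) gives
$$
\operatorname{var}\hat\tau_b\le(1+o(1))\frac nN\,V_0N^{-1/2}.
$$
On these blocks $\hat\tau_b-\tilde\tau_b$ is a Gaussian polynomial of degree two with $L^2$ norm $O(N^{-0.3})$. Its higher moments show that the projection changes $\hat\tau_b$ by less than any power of $N^{-1}$ in $L^2$. Summing the variances gives the upper bound $V_0$. ∎

**Proof of Theorem 4.** Put $p=r/2$ and $d=N^{-2p/(5p-2)}$, so that
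$$
d^{2-2/p}=N^{-2}d^{-3}=N^{-4(r-2)/(5r-4)}.
$$
The upper bound is Lemma 3 for the whole sample, with $K=\lfloor1/d\rfloor$.

For the lower bound, let $v$ be constant on the cells with $|j-(N+1)/2|\le Nd$ and zero elsewhere. Give it integral $m_0$ or $2m_0$, where $m_0=cd^{1-1/p}$. For small $c$, both profiles satisfy $\int v^p\le1$.

Given $X$, the $S_k$ are independent $\mathcal N(\mu_k,\eta^2\lambda_k)$, with
$$
\mu_k=\sqrt{\tfrac{2N}{N+1}}\sum_j\Delta X_j\sin\big(\tfrac{\pi k}2+\theta_{kj}\big),\qquad|\theta_{kj}|\le\pi kd .
$$
Let $\bar\mu_k$ be the same expression with every $\theta_{kj}=0$. It depends on $X$ only through $\xi=X_1-X_0$.

For odd $k$, the sine equals $\pm\cos\theta_{kj}$, so $\|\mu_k-\bar\mu_k\|_4\le C\sqrt{m_0}\min(1,k^2d^2)$. For even $k$, we have $\bar\mu_k=0$ and $\|\mu_k\|_4\le C\sqrt{m_0}\min(1,kd)$. In both cases
$$
\mathrm E(\mu_k^2-\bar\mu_k^2)^2\le Cm_0^2\min(1,k^4d^4).
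$$

For $a\ge0$ and standard normal $Z$, the Fisher information about $a^2$ in $y=|a+Z|$ is uniformly bounded. For $a\ge1$ it is at most $1/(4a^2)$, the information in $a+Z$. For $a\le1$, the score $\frac12(y\tanh(ay)/a-1)$ is bounded in absolute value by $\frac12(y^2+1)$.

The squared Hellinger distance between the conditional laws of $I_k$ with means $\mu_k$ and $\bar\mu_k$ is therefore at most $C(\mu_k^2-\bar\mu_k^2)^2/\lambda_k^2$. Sum over $k$, average over $X$, and use $\lambda_k\ge k^2/N$. Replacing $\mu$ by $\bar\mu$ then changes the law of the periodogram, in total variation, by at most
$$
C\Big\{m_0^2N^2\sum_k\min(k^{-4},d^4)\Big\}^{1/2}\le Cm_0Nd^{3/2}=Cc .
$$

After this replacement, the two laws arise from $\xi\sim\mathcal N(0,m_0)$ and $\xi\sim\mathcal N(0,2m_0)$ through the same Markov kernel. By Pinsker's inequality their total variation distance is below $1/4$. For small $c$, the two original laws of the periodogram are thus within $1/2$ of each other. Their targets differ by $m_0$, so the two-point inequality bounds the maximal mean square error below by a constant multiple of $m_0^2=c^2d^{2-2/p}$. ∎
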